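\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Sharp Stability Estimates\\ for Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For saddle point problems in Hilbert spaces with zero lower right block, Krendl, Simoncini and Zulehner found the best lower bound for Babu\v{s}ka's inf-sup constant that follows from Brezzi's conditions. It is the smallest positive root of a cubic polynomial. This bound is derived here, under the same assumptions, from one test vector and one 2-by-2 determinant. The accompanying bounds for the two solution components follow by plane geometry. The same determinant gives their sharp lower bound for the positive eigenvalues of preconditioned Hermitian saddle point matrices whose constraint has full rank and whose leading block is positive definite on the kernel of the constraint.

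\smallskip
\noindent{\bf Keywords:} Saddle point problems, inf-sup constants, explicit test vectors, eigenvalue bounds

\smallskip
\noindent{\bf Mathematics Subject Classification (2020):} 65N12, 65F08, 15A42
\end{abstract}

\section{Introduction}
\label{intro}

Let $V$ and $Q$ be complex Hilbert spaces, and let $A\colon V\to V$ and $B\colon V\to Q$ be bounded linear operators. Given $f\in V$ and $g\in Q$, we look for $u\in V$ and $p\in Q$ with
\begin{equation}\label{M}
  \MM \begin{bmatrix} u\\ p\end{bmatrix}
  = \begin{bmatrix} f\\ g\end{bmatrix},
  \qquad
  \MM=\begin{bmatrix} A & B^*\\ B & 0\end{bmatrix}.
\end{equation}
Each space is identified with its dual by the Riesz isometry, which changes none of the constants below. The space $X=V\times Q$ carries the norm $\|(u,p)\|^2=\|u\|^2+\|p\|^2$. For the many sources of such problems, see \cite{BGL}.

The stability of (\ref{M}) is measured by Babu\v{s}ka's inf-sup constant $\gamma=1/\|\MM^{-1}\|$, see \cite{Babuska}. Lower bounds for $\gamma$ in terms of separate conditions on $A$ and $B$ go back to Brezzi \cite{Brezzi} and were refined by Xu and Zikatanov \cite{XZ}. The optimal bound is the main result of Krendl, Simoncini and Zulehner \cite[Theorem~1]{KSZ}. For Hermitian matrices, continuing \cite{RW} and \cite{GS}, they also found the optimal lower bound for the positive eigenvalues \cite[Theorem~2]{KSZ}. Their two proofs are independent of each other, and they are the only ones we know in this generality. The later sharp estimates in \cite{Bacuta} require $A$ to be symmetric and coercive.

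We will deduce both bounds from one inequality for Hermitian forms on a two-dimensional space. The tools have well-known precedents. The inequality is a quantitative version of the lemma of Finsler and Debreu \cite{Finsler,Debreu}, by which a form that is positive definite on the kernel of a constraint becomes positive definite after a large enough penalty is added. Bradley and Greif \cite[Theorem~3]{BG} use such penalized forms to bound positive eigenvalues. Verifying an inf-sup condition with an explicit test vector is the idea of T-coercivity \cite{BC}; it also occurs in the applications in \cite[Sect.~5]{KSZ}. Test vectors built from $Bu$ and a preimage of $p$ under $B$ appear, for example, in \cite[Theorem~2.14]{HKLP}. Our contribution is a choice of test vector which, combined with the two-dimensional inequality, gives the optimal constant, even if $A$ is neither Hermitian nor coercive on $\ker B$.

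Sect.~\ref{general} proves both parts of \cite[Theorem~1]{KSZ}, and Sect.~\ref{Hermitian} both parts of \cite[Theorem~2]{KSZ}. In Sect.~\ref{Concluding} the arguments are compared with the original ones.

\section{The general case}
\label{general}

Let $V_0=\ker B$ and $V_1=V_0^\perp$, and let $\Pi$ be the orthogonal projection onto $V_0$. For $u\in V$ we write $u=u_0+u_1$ with $u_i\in V_i$. In operator notation, Brezzi's inf-sup conditions with constants $\alpha,\beta>0$ are
\begin{alignat}{2}
  \|\Pi A v\|\ge\alpha\|v\|,\quad \|\Pi A^* v\|&\ge\alpha\|v\|
     &&\qquad\text{for all } v\in V_0, \label{alpha}\\
  \|B^*q\|&\ge\beta\|q\| &&\qquad\text{for all } q\in Q. \label{beta}
\end{alignat}
We assume $V_0\ne\{0\}$, as is implicit in \cite{KSZ}, where $\alpha$ is an infimum over $V_0\setminus\{0\}$. Then $\alpha\le\|A\|$.

By (\ref{beta}) the range of $B^*$ is closed, hence equal to $V_1$, and $B^*\colon Q\to V_1$ has an inverse of norm at most $1/\beta$. Taking adjoints gives the standard fact that
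\begin{equation}\label{onto}
  B(V_1)=Q \qquad\text{and}\qquad \beta\|u_1\|\le\|Bu\| \quad\text{for all } u\in V .
\end{equation}

For real numbers $\lambda_-\le\alpha\le\lambda_+$ consider the cubic polynomial
\begin{equation}\label{phi}
  \varphi(t)=t\,(t-\lambda_-)(t-\lambda_+)+\beta^2(\alpha-t).
\end{equation}
Since $\varphi(0)>0\ge\varphi(\alpha)$, it has a smallest positive root $\gopt$, and every $\mu\in(0,\gopt)$ satisfies $\mu<\alpha$ and $\varphi(\mu)>0$.

\begin{lemma}\label{lem}
Let $h$ be a Hermitian form on a Hilbert space with $\lambda_-\|w\|^2\le h(w,w)\le\lambda_+\|w\|^2$ for all $w$. Let $e$ be a unit vector with $h(e,e)\ge\alpha$, and let $0<\mu<\gopt$. Then every nonzero vector $w=\xi e+w_1$ with $\xi\in\CC$ and $w_1\perp e$ satisfies
\[
  h(w,w)+\frac{\beta^2}{\mu}\,\|w_1\|^2>\mu\,\|w\|^2 .
\]
\end{lemma}

\begin{proof}
This is clear if $w_1=0$ or $\mu<\lambda_-$. Otherwise let $T$ be the 2-by-2 matrix of the form $h-\mu\langle\cdot,\cdot\rangle$ with respect to the orthonormal vectors $e$, $w_1/\|w_1\|$. Then $T_{11}\ge\alpha-\mu>0$. The two eigenvalues of $T$ lie in $[\lambda_--\mu,\lambda_+-\mu]$. This interval contains $0$, so their product is at least the product of its endpoints. Hence
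\begin{align*}
  \det\left(T+\begin{bmatrix}0&0\\0&\beta^2/\mu\end{bmatrix}\right)
  &=\det T+\frac{\beta^2}{\mu}\,T_{11}\\
  &\ge(\lambda_--\mu)(\lambda_+-\mu)+\frac{\beta^2}{\mu}(\alpha-\mu)
  =\frac{\varphi(\mu)}{\mu}>0 .
\end{align*}
The matrix on the left has positive first entry and positive determinant. It is therefore positive definite, which gives the assertion.
\end{proof}

We can now prove the main theorem of \cite{KSZ}.\footnote{Numbering refers to the arXiv version, where $\|A\|$ is written $\|a\|$. In that version the conclusion $\gamma\ge\gopt$ has dropped out of the statement of Theorem~1, and the cubic in the statement of Theorem~2 has $\lambda^A_{\min}\lambda^A_{\min}$ in place of $\lambda^A_{\min}\lambda^A_{\max}$. We state both results as they are proved there.}

\begin{theorem}\label{main}
Assume (\ref{alpha}), (\ref{beta}) and $V_0\ne\{0\}$. Then $\MM$ is an isomorphism, and the following estimates hold.
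\begin{enumerate}
\item
We have $\gamma\ge\gopt$, where $\gopt$ is the smallest positive root of
\begin{equation}\label{cubic}
  t^3-(\|A\|^2+\beta^2)\,t+\alpha\beta^2=0 .
\end{equation}
\item
With $\kappa=\|A\|/\beta$, the solution of (\ref{M}) satisfies
\begin{equation}\label{components}
  \|u\|\le\frac{1}{\alpha}\bigl(\|f\|+\kappa\|g\|\bigr),\qquad
  \|p\|\le\frac{\kappa}{\alpha}\bigl(\|f\|+\kappa\|g\|\bigr),
\end{equation}
and $\gamma\ge\alpha/(1+\kappa^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Take $\lambda_\pm=\pm\|A\|$, so that $\varphi$ is the polynomial in (\ref{cubic}), and let $0<\mu<\gopt$. Given $x=(u,p)\ne0$, write $u_0=\|u_0\|\,d$ with a unit vector $d\in V_0$. By (\ref{alpha}), the unit vector $d'=\Pi Ad/\|\Pi Ad\|\in V_0$ satisfies $\langle Ad,d'\rangle\ge\alpha$. By (\ref{onto}) there is a test vector $y=(v,q)$ with
\begin{equation}\label{test}
  v_0=\|u_0\|\,d',\qquad Bv=\mu p,\qquad \mu q=Bu,
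\end{equation}
and we have $\beta\|v_1\|\le\mu\|p\|$ and $\beta\|u_1\|\le\mu\|q\|$.

On $V\times V$ consider the Hermitian form given by $h(w,w)=2\Re\langle Az,z'\rangle$ for $w=(z,z')$. It satisfies $|h(w,w)|\le\|A\|\,\|w\|^2$. Lemma~\ref{lem} with $e=(d,d')/\sqrt2$, $w=(u,v)$ and $w_1=(u_1,v_1)$ gives
\begin{align*}
  \mu\bigl(\|u\|^2+\|v\|^2\bigr)
  &\le 2\Re\langle Au,v\rangle+\frac{\beta^2}{\mu}\bigl(\|u_1\|^2+\|v_1\|^2\bigr)\\
  &\le 2\Re\langle Au,v\rangle+\mu\bigl(\|p\|^2+\|q\|^2\bigr).
\end{align*}
Add $\mu(\|p\|^2+\|q\|^2)$ to both sides. Since
\[
  \langle\MM x,y\rangle=\langle Au,v\rangle+\langle p,Bv\rangle+\langle Bu,q\rangle
  =\langle Au,v\rangle+\mu\bigl(\|p\|^2+\|q\|^2\bigr),
\]
the result is
\[
  \mu\bigl(\|x\|^2+\|y\|^2\bigr)\le 2\Re\langle\MM x,y\rangle\le 2\,\|\MM x\|\,\|y\| .
\]
The left-hand side is positive and at least $2\mu\|x\|\|y\|$. Thus $y\ne0$ and $\|\MM x\|\ge\mu\|x\|$. Replacing $A$ by $A^*$ gives the same bound for $\MM^*$. So $\MM$ is an isomorphism with $\gamma\ge\mu$, and we let $\mu$ tend to $\gopt$.

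\smallskip
\emph{Part 2.} By (\ref{cubic}), $(\|A\|^2+\beta^2)\gopt>\alpha\beta^2$, that is, $\gopt>\alpha/(1+\kappa^2)$. Since $\|A\|\|u_1\|\le\kappa\|g\|$ and $\beta\|p\|\le\|B^*p\|$, the estimates (\ref{components}) follow from
\begin{equation}\label{plane}
  \alpha\|u\|\le\|f\|+\|A\|\,\|u_1\|
  \qquad\text{and}\qquad
  \alpha\|B^*p\|\le\|A\|\,\|f-Au_1\| .
\end{equation}
For $u_0=0$ both inequalities hold because $\alpha\le\|A\|$. So let $u_0\ne0$.

Put $c=\|u_0\|/\|u\|\le1$. The orthogonal projection of $u_0$ onto the span of $u$ is $c^2u$, so $\|u_0-c^2u\|^2=\|u_0\|^2-c^4\|u\|^2=c^2\|u_1\|^2$. As $\Pi Au=\Pi f$,
\[
  \alpha\|u_0\|\le\|\Pi Au_0\|=\|c^2\Pi f+\Pi A(u_0-c^2u)\|
  \le c\,\bigl(\|f\|+\|A\|\,\|u_1\|\bigr).
\]
Division by $c$ gives the first inequality in (\ref{plane}).

For the second, view $V$ as a real inner product space and take the triangle with vertices $0$, $-B^*p$ and $Au_0$. Its base, from $0$ to $-B^*p$, lies in $V_1$, so its height is at least $\|\Pi Au_0\|\ge\alpha\|u_0\|$. In any triangle, base times height is at most the product of the other two sides. Therefore
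\[
  \alpha\|u_0\|\,\|B^*p\|\le\|Au_0\|\,\|Au_0+B^*p\|\le\|A\|\,\|u_0\|\,\|f-Au_1\| ,
\]
and we divide by $\|u_0\|$.
\end{proof}

The choice (\ref{test}) comes from the singular value equations $\MM x=\mu y$ and $\MM^*y=\mu x$. Their second rows are $Bu=\mu q$ and $Bv=\mu p$, and these two rows can be solved for $y$ whatever $x$ is. The form $h$ is that of the usual Hermitian dilation of $A$.

Sharpness is shown by the example from \cite{KSZ}, which we recall. Let $V=\CC^2$, $Q=\CC$ and
\begin{equation}\label{example}
  A=\begin{bmatrix}\alpha&-\delta\\-\delta&\lambda_-+\lambda_+-\alpha\end{bmatrix},\qquad
  B=\begin{bmatrix}0&\beta\end{bmatrix},\qquad
  \delta=\sqrt{(\lambda_+-\alpha)(\alpha-\lambda_-)} .
\end{equation}
Conditions (\ref{alpha}) and (\ref{beta}) hold with equality, and $A$ has the eigenvalues $\lambda_\pm$. Moreover,
\[
  \det(tI-\MM)=t\det(tI-A)-\beta^2(t-\alpha)=\varphi(t),
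\]
so $\gopt$ is an eigenvalue of $\MM$. Taking $\lambda_-=-\lambda_+$, we obtain $\gamma=\gopt$ in Theorem~\ref{main} for any prescribed values $0<\alpha\le\|A\|$ and $\beta>0$.

\section{The finite dimensional Hermitian case}
\label{Hermitian}

Now let $\MM$ be the matrix (\ref{M}) formed from a Hermitian matrix $A\in\CC^{n\times n}$ and a matrix $B\in\CC^{m\times n}$ of rank $m$, where $0<m<n$ and $A$ is positive definite on $\ker B$. In this section the star denotes the conjugate transpose. Let $\mathcal P=\operatorname{diag}(P,R)$ be a preconditioner with Hermitian positive definite blocks, and equip $V=\CC^n$ and $Q=\CC^m$ with the norms $\|u\|^2=u^*Pu$ and $\|p\|^2=p^*Rp$. Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest eigenvalue of $P^{-1}A$, and put
\[
  \alpha=\min_{0\ne v\in\ker B}\frac{v^*Av}{v^*Pv},\qquad
  \beta^2=\min_{q\ne0}\frac{q^*BP^{-1}B^*q}{q^*Rq}.
\]
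Then $\alpha,\beta>0$ and $\lambda_-\le\alpha\le\lambda_+$. The operator $R^{-1}B\colon V\to Q$ has the adjoint $P^{-1}B^*$ and satisfies (\ref{beta}). So (\ref{onto}) gives $\beta\|u_1\|\le\|R^{-1}Bu\|$, where $u=u_0+u_1$ is the $P$-orthogonal splitting.

The next result is \cite[Theorem~2]{KSZ}, except that the hypothesis $\lambda_-\le0$ made there is not needed in the first part.

\begin{theorem}\label{herm}
In this setting, let $\mu$ be a positive eigenvalue of $\mathcal P^{-1}\MM$. Put $\sigma=\lambda_-+\lambda_+$ and $\tau=\beta^2-\lambda_-\lambda_+$.
\begin{enumerate}
\item
We have $\mu\ge\gopt$, where $\gopt$ is the smallest positive root of
\[
  \varphi(t)=t^3-\sigma t^2-\tau t+\alpha\beta^2 .
\]
\item
If $\lambda_-\le0$, then
\[
  \mu\ge
  \begin{cases}
    \dfrac{\alpha\beta^2}{\tau} & \text{for } \sigma\le0,\\[2ex]
    -\dfrac{\tau}{2\sigma}+\sqrt{\dfrac{\tau^2}{4\sigma^2}+\dfrac{\alpha\beta^2}{\sigma}}
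      & \text{for } \sigma>0 .
  \end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Au+B^*p=\mu Pu$ and $Bu=\mu Rp$ with $(u,p)\ne0$. The second equation shows that $u\ne0$ and $\beta\|u_1\|\le\mu\|p\|$. Multiplying the first by $u^*$, we get
\[
  \mu\|u\|^2=u^*Au+\mu\|p\|^2\ge u^*Au+\frac{\beta^2}{\mu}\,\|u_1\|^2 .
\]
If $\mu<\gopt$, this contradicts Lemma~\ref{lem} for the form $h(w,w)=w^*Aw$ and a unit vector $e\in\ker B$ with $u_0=\|u_0\|\,e$. The first part follows.

If $\lambda_-\le0$, then $\tau>0$. From $\varphi(\gopt)=0$ we have $\sigma\gopt^2+\tau\gopt>\alpha\beta^2$. For $\sigma\le0$ this gives $\gopt>\alpha\beta^2/\tau$. For $\sigma>0$ it says that $\gopt$ exceeds the positive root of $\sigma t^2+\tau t-\alpha\beta^2$, which is the stated bound.
\end{proof}

Example (\ref{example}) with $\mathcal P=I$ attains the bound of the first part, whatever the sign of $\lambda_-$.

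\section{Concluding Remarks}
\label{Concluding}

The proof of Theorem~\ref{main} in \cite{KSZ} writes $\MM$ as a 3-by-3 block operator on $V_0\times V_1\times Q$ and inverts it explicitly, following \cite{Arnold}. It then estimates the norms of two operator quotients and of a Schur complement, majorizes the inverse by a nonnegative 3-by-3 matrix, and uses Perron--Frobenius theory to pass to the characteristic polynomial of that matrix. Of these steps only the splitting $V=V_0\oplus V_1$ remains here. The cubic arises directly as the bound for a 2-by-2 determinant. The geometric argument for (\ref{components}) is close in spirit to the use in \cite{XZ} of the equality of the norms of complementary projections, and it is not needed for the sharp bound on $\gamma$.

The proof of Theorem~\ref{herm} in \cite{KSZ} is a separate argument. It eliminates $u_0$ by means of a resolvent, derives two Schur complement inequalities, and solves a linear program in two Rayleigh quotients. Here the same bound follows by inserting an eigenvector into Lemma~\ref{lem}.

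\end{document}
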